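# Learning and Incentives When Votes Can Be Bought: A Sharp Threshold for Bandits with Endogenous Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

In the bandit model of Ghosh and Hummel, $K$ potential contributors decide whether to write and at what quality, and a site uses the votes of $T$ viewers to decide what to display. A modified UCB mechanism has regret $o(T)$ against the highest possible quality $\gamma$, even if $K$ is proportional to $T$ and some viewers vote everything down. We ask how far this robustness extends when a positive fraction of contributors can pay a fixed price $\lambda$, measured in views, to reverse a negative vote on their own work. As in the original model, mechanisms are anonymous and use no payments, and equilibria are symmetric.

We show that, for $K\to\infty$, sublinear regret is achievable *if and only if* $K=o(T)$ or $\lambda(1-\gamma)\ge1$. When $K=\Omega(T)$, sublinear regret also forces a fraction $1/\lambda-o(1)$ of all votes to be bought, so no mechanism can both deter vote buying and have sublinear regret. When the price is common to all agents and the pool is too large for entry to be profitable, we find the optimal regret below the threshold up to $o(T)$, under a uniqueness condition on costs. The modified UCB mechanism attains these bounds when votes are private, but can have an equilibrium of quality zero when they are public. A mechanism with descending standards attains them in either case.

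## 1 Introduction

Sites that host answers, reviews and articles use votes for two purposes. Votes tell the site which contributions to show. Since authors want to be shown, votes also give authors a reason to write well. Ghosh and Hummel [9] capture both purposes in a multi-armed bandit problem with *endogenous* arms, where agents pay to create arms and are rewarded with displays. They show that running UCB on a random subset of the contributions achieves *strong sublinear regret*: in every symmetric equilibrium, the average displayed quality tends to the maximum $\gamma$.

Their guarantee is robust in two ways. It holds when there are as many potential contributors as viewers, and it tolerates malicious viewers, who are modeled by taking $\gamma<1$. But these viewers treat all contributions alike. In practice, dishonest votes are often arranged by those who benefit from them, as when sellers reimburse customers for favorable reviews [11].

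One might expect a high enough price to make such purchases harmless. With a fixed set of arms, UCB already tolerates any $o(T)$ amount of self-promotion [8]. Can the guarantee of [9] be extended, by any mechanism, to contributors who can buy votes?

**Our contributions.** We add one feature to the model of [9]. An author may pay to have a negative vote on her contribution recorded as positive. The price may depend on her type and may be infinite. We write $\lambda<\infty$ for the lowest price.

We first prove lower bounds for every symmetric equilibrium of every anonymous mechanism without payments (§3). Suppose $K=\Omega(T)$. If $\lambda(1-\gamma)<1$, regret is linear. In particular, it is linear at *every* finite price when the audience is perfect. Whatever the price, regret can be sublinear only if $T/\lambda-o(T)$ votes are bought and almost all attention goes to the types who buy votes most cheaply.

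We then show that the threshold is exact (§4). For $K\to\infty$, a mechanism $\mathcal M_{\text{DESC}}$ that does not know $\gamma$, the prices or the costs has sublinear regret whenever $\lambda(1-\gamma)\ge1$ or $K=o(T)$. The mechanism of [9] does too if authors see only their own votes. We give an example in which it has the largest possible regret once votes are public.

When the price is common and the pool is too large for entry to be profitable, we obtain exact constants. For the cost $\kappa(\gamma-q)^{-\alpha}$ and $\lambda\ge\alpha/\gamma$, the least limiting regret per viewer with at most a fraction $\phi$ of votes bought is
$$\max\Big\{0,\ \ \alpha\Big(\frac1\lambda-\phi\Big),\ \ \frac{\alpha}{\alpha+1}\Big(\frac1\lambda-(1-\gamma)\Big)\Big\}.\tag{$*$}$$

**Related work.** The model and the idea of exploring a random subset come from [9]. So does the comparison of marginal cost with total cost under free entry, which is used there to analyze the 1-FAIL mechanism. Bought votes let us make this comparison for all mechanisms at once. Later work considers sequentially arriving contributors [14] and producers who create new content in each round [12].

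The closest work on manipulation is by Feng, Parkes and Xu [8], whose arms have fixed means and fixed manipulation budgets. We use their timing, in which an arm sees a reward before altering it, and a simple version of their coupling for UCB. Their guarantees are sublinear when total manipulation is $o(T)$. We show that with endogenous arms and a large pool, this same condition rules out sublinear strong regret. Other models let arms choose click rates [13] or exert real effort at each pull [7]. Braverman et al. [3] show that arms which withhold rewards can collude against a learner, and they use an auction as a remedy. Our example with public votes follows their idea of collusion. These papers take the set of arms as given, whereas our lower bounds are driven by entry.

Economists have shown that manipulation can make ratings more informative [5] and that optimal tests may induce falsification [15]. In our setting, manipulation matters because it absorbs rents that would otherwise attract entrants, much as an entry tax does in [10]. Quality then acts as a cost-reducing investment under free entry, as in Dasgupta and Stiglitz [4], and $\mathcal M_{\text{DESC}}$ is a form of Demsetz's franchise bidding [6]. To our knowledge, neither the threshold nor the necessity of vote buying has been shown before.

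## 2 Model and Preliminaries

In this section we recall the model of [9] and add the purchase of votes.

**Content.** There are $T$ viewers, and each is shown at most one contribution. A contribution of quality $q\in[0,\gamma)$, where $0<\gamma\le1$, receives a positive *true* vote with probability $q$, independently at each display.

**Contributors.** There are $K=K(T)$ agents. Each independently has type $\tau$ with probability $\rho_\tau>0$, where $\tau$ ranges over a finite set. An agent may stay out and receive $0$, or contribute with quality $q$ at cost $c_\tau(q)$. Each $c_\tau$ is continuous and increasing, with $c_\tau(0)>0$ and $c_\tau(q)\to\infty$ as $q\to\gamma$. We write $c=\min_\tau c_\tau$. Each display is worth $1$ to the author.

**Votes.** After a negative true vote on her contribution, an author of type $\tau$ may pay $\lambda_\tau\in(0,\infty]$ to have it *recorded* as positive. All other votes are recorded as cast. Setting every price to infinity gives the model of [9]. We assume instead that $\lambda=\min_\tau\lambda_\tau$ is finite, and let $\theta$ be a type with this price. Costs, prices, $\rho$ and $\gamma$ do not vary with $T$.

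**Mechanism.** A mechanism receives the $k$ contributions in random order, without the authors' identities. It chooses displays, possibly at random, using the recorded votes. It may know all the parameters above, but it sees no types, qualities or true votes.

An author sees the sequence of true and recorded votes on her own contribution. Votes are *private* if she sees nothing else, and *public* if she also sees all displays and recorded votes. Unless stated otherwise, our results hold for any symmetric rule that shows authors finitely valued signals of the mechanism's history.

**Solution Concept.** An *action* of a contributor consists of a quality and a possibly randomized rule for buying votes, given what she has seen. We study symmetric mixed Bayes–Nash equilibria, which we simply call equilibria.

**Equilibrium Regret.** Let $q_t$ be the quality displayed in period $t$, with $q_t=0$ if nothing is displayed.

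**Definition 2.1** ([9])**.** *The strong regret of an equilibrium is $R=\gamma T-E[\sum_tq_t]$. A mechanism has strong sublinear regret if $R=o(T)$ along every sequence of its equilibria.*

### 2.1 Preliminaries

Fix an equilibrium, and let $U_\tau\ge0$ be the payoff of type $\tau$. Let $A(a)$ and $B(a)$ be the expected numbers of displays and purchases of an agent who enters with action $a$ while the others follow the equilibrium. For every type $\tau$ and every action $a$ of quality $q$,
$$A(a)-\lambda_\tau B(a)-c_\tau(q)\le U_\tau,\tag{1}$$
where $\infty\cdot0=0$. Equality holds for almost every action that type $\tau$ plays, and we ignore the exceptional null set.

Write $\langle f\rangle$ for the expected sum of $f(\tau,a)$ over all contributors. Then $N=\langle1\rangle$ is the expected number of contributors and $F=\langle B\rangle$ is the expected number of bought votes. Since $\langle A\rangle\le T$, summing the payoffs gives
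$$\lambda F\le T,\qquad N\le \frac{T}{c(0)},\qquad U_\tau\le \frac{T}{\rho_\tau K}.\tag{2}$$
The expected number of positive recorded votes is $P=\langle qA\rangle+F$, so
$$R=\gamma T-\langle qA\rangle=\gamma T-P+F.\tag{3}$$

We say that the price is *common* if $\lambda_\tau=\lambda$ for all $\tau$. The pool is *saturated* if $\rho_\tau Kc_\tau(0)>T$ for all $\tau$. With one type and $K=T$, this means that writing anything costs more than one view is worth. In a saturated pool no type can enter with probability one, so every $U_\tau$ is $0$.

## 3 Limits on Equilibrium Regret

In this section we bound what any mechanism can achieve. Proofs are in the appendix. We first check that the bounds are not vacuous.

**Theorem 3.1** (Equilibrium Existence)**.** *Every mechanism has an equilibrium for every $T$ and $K$.*

The lower bounds rest on the fact that purchases can replace quality exactly, at a cost proportional to attention.

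**Lemma 3.1** (Imitation)**.** *For every action $a$ of quality $q$ and every $q'\in[0,q]$, there is an action $a'$ of quality $q'$ with $A(a')=A(a)$ and $B(a')=B(a)+(q-q')A(a)$.*

A contribution of quality close to $\gamma$ is expensive, so its author must expect many views. Suppose she keeps a constant share of the value of each view. An imitator of slightly lower quality then earns a large profit, which is impossible when $\Omega(T)$ agents could do the same. She must therefore spend nearly the whole value of her views on votes.

**Theorem 3.2.** *Fix $r<\infty$ and $\mu\in(0,1)$. There is $x_\mu>0$, independent of $T$ and of the mechanism, such that whenever $K\ge T/r$, every equilibrium satisfies*
$$R\ge x_\mu\big((1-\mu)T-\lambda F\big).$$

An excellent contribution has only about $1-\gamma$ negative votes per view available to buy. If $\lambda(1-\gamma)<1$, the required spending is impossible.

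**Corollary 3.1.** *Suppose $K\ge T/r$ for a fixed $r$.*

*(i) If $\lambda(1-\gamma)<1$, there is $\delta>0$ such that $R\ge\delta T$ in every equilibrium of every mechanism.*

*(ii) Along any sequence of equilibria with $R=o(T)$, we have $F=T/\lambda-o(T)$, and the types with $\lambda_\tau>\lambda$ receive $o(T)$ expected displays in total.*

To obtain exact constants, define for $s\in[0,1]$
$$h_s(q)=\frac{1-\lambda(s-q)}{c(q)}.$$
For $q\le s$, this is the margin per view of an author who raises her approval rate from $q$ to $s$, divided by her production cost. If $\lambda(s-\gamma)<1$, then $h_s$ is positive near $\gamma$ and tends to $0$ there. It therefore has a positive maximum, and we let $q_s$ be its largest maximizer.

**Theorem 3.3.** *Suppose the price is common, the pool is saturated, and $\lambda(1-\gamma)<1$. In every equilibrium of every mechanism, all contributions have quality at most $q_1$. Hence $R\ge(\gamma-q_1)T$.*

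**Theorem 3.4.** *Suppose the price is common, the pool is saturated, $c(q)=\kappa(\gamma-q)^{-\alpha}$ with $\kappa,\alpha>0$, and $\lambda\ge\alpha/\gamma$. Every equilibrium of every mechanism satisfies $R+\alpha F\ge\alpha T/\lambda$.*

## 4 Attaining the Limits

In this section we match these lower bounds. The *index* of a contribution with $p$ positive recorded votes in $n$ displays is $p/n+\sqrt{2\ln T/n}$, and is infinite when $n=0$. Fix positive integers $G=G(T)$ with $G\to\infty$ and $G=o(T/\ln T)$.

The mechanism $\mathcal M_{\text{UCB-MOD}}$ of [9] selects $g=\min\{k,G\}$ contributions at random and always displays a selected contribution of largest index [1]. We break ties by a random order drawn at the start. When votes are public, authors can defeat this mechanism by agreeing on a pattern of votes and punishing anyone whose quality shows through it.

**Theorem 4.1.** *Suppose votes are public, there is one type, $\lambda\ge2$ is an integer, and $\gamma\le1/40$. Let $n$ be a sufficiently large multiple of $\lambda$, and let $T=n^2$ and $K=G=n$. Then $\mathcal M_{\text{UCB-MOD}}$ has an equilibrium in which every agent contributes with quality $0$, so that $R=\gamma T$.*

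This is an exact Bayes–Nash equilibrium, although we do not claim that its threats are sequentially rational. We avoid such equilibria by giving each author a single turn.

### 4.1 The $\mathcal M_{\text{DESC}}$ Mechanism

**Definition 4.1** ($\mathcal M_{\text{DESC}}$)**.** *For $s\in[0,1]$, the mechanism $\mathcal M_{\text{DESC}}(s)$ selects $g=\min\{k,G\}$ contributions in uniformly random order. It assigns position $j$ the standard $v_j=s(1-j/g)$. Starting with position $1$, it displays the current contribution until its index falls below its standard, and then moves permanently to the next position. We write $\mathcal M_{\text{DESC}}=\mathcal M_{\text{DESC}}(1)$.*

The last standard is $0$, so the mechanism always displays something if $k\ge1$.

Below, $\mathcal M(s)$ denotes $\mathcal M_{\text{DESC}}(s)$, whatever the authors observe. When $s=1$, it may also denote $\mathcal M_{\text{UCB-MOD}}$ with private votes. Asymptotic statements hold along every sequence of equilibria.

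The analysis uses two properties. First, competition raises the recorded approval rate to $s$, or else to the highest rate that anyone can afford.

**Lemma 4.1.** *If $K\to\infty$, then $P\ge\min\{s,\gamma+1/\lambda\}\,T-o(T)$ under $\mathcal M(s)$.*

Second, an approval rate of $s$ secures essentially as much attention as any other action.

**Lemma 4.2.** *Under $\mathcal M(s)$, an action whose recorded votes are independent and positive with probability $s$ receives at least $A(a)-T^{-2}$ expected displays, for every action $a$.*

Above the threshold, the first property is enough. The recorded rate reaches $\gamma+1/\lambda$, and authors can afford to buy at most a fraction $1/\lambda$ of the votes. The remaining positive votes must be true ones.

**Theorem 4.2.** *Suppose $K\to\infty$.*

*(i) If $s\ge\gamma+1/\lambda$, then $R=o(T)$ under $\mathcal M(s)$.*

*(ii) If $K=o(T)$ and $\gamma\le s\le\gamma+1/\lambda$, then $R=o(T)$ and $F\le(s-\gamma)T+o(T)$ under $\mathcal M(s)$.*

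If $K$ is not $o(T)$, Corollary 3.1 applies along a subsequence. Taking $s=1$ in Theorem 4.2 therefore gives our main result.

**Corollary 4.1.** *Suppose $K\to\infty$. Some mechanism has strong sublinear regret if and only if $K=o(T)$ or $\lambda(1-\gamma)\ge1$. In these cases $\mathcal M_{\text{DESC}}$ does, and so does $\mathcal M_{\text{UCB-MOD}}$ with private votes.*

Taking $s=\gamma$ in part (ii) makes both $R$ and $F$ sublinear. Thus the large pool is also needed in Corollary 3.1(ii). We next match the constants.

**Theorem 4.3.** *Suppose the price is common, the pool is saturated, and $\lambda(s-\gamma)<1$. Suppose also that $q_s$ is the only maximizer of $h_s$ and that $q_s\le s$. Then under $\mathcal M(s)$,*
$$R=(\gamma-q_s)T+o(T),\qquad F=(s-q_s)T+o(T).$$

The maximizer is unique whenever $c$ is strictly convex. For $s=1$, the condition $q_s\le s$ is automatic, and the regret matches Theorem 3.3. Lowering $s$ exchanges bought votes for regret.

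**Corollary 4.2.** *Under the assumptions of Theorem 3.4, fix $\phi\ge0$. For any mechanism and any sequence of equilibria with $F\le\phi T+o(T)$, the value $\liminf R/T$ is at least $(*)$. For a suitable $s$, every sequence of equilibria of $\mathcal M_{\text{DESC}}(s)$ has $F\le\phi T+o(T)$, and $R/T$ converges to $(*)$.*

For example, let $K=T$, $\gamma=1$ and $\lambda\ge1$, with one type of cost $2/(1-q)$. The best limiting regret per viewer is $1/(2\lambda)$. It doubles if only $o(T)$ votes may be bought.

### 4.2 Buying Votes in Advance

A threshold remains if authors cannot see a vote before paying. Suppose instead that, before a vote is cast, the author may pay $\lambda_\tau$ to replace it with a positive vote, and that she never sees the replaced vote.

**Theorem 4.4.** *In this variant, suppose $\gamma<1$ and $K\ge T/r$ for a fixed $r$. If $\lambda<1$, then $R=\Omega(T)$ in every equilibrium of every mechanism. If $\lambda>1$, then $\mathcal M(1)$ has strong sublinear regret. Corollary 3.1(ii) continues to hold.*

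In both versions, the threshold is the price at which a perfect record would cost an author of quality $\gamma$ exactly what her views are worth.

## 5 Discussion

Without bought votes, an author in a large pool protects her attention from imitators by producing quality that they find too expensive. Once votes have a fixed price, a small difference in quality can be covered at a small cost per view. High quality then survives only if the margin on each view is competed away, and buying votes is the only way to do so in this model. Several questions remain.

**Other instruments.** Our lower bounds use anonymity, symmetric equilibrium and the absence of payments. Entry fees, charges per display and invitations to named authors all lie outside them. We have also not determined the exact constant when the pool is not saturated or prices differ.

**Attacks on rivals.** We let authors alter only their own votes. Both mechanisms in §4 can abandon a contribution permanently after a short run of negative votes, so our proofs do not cover purchased down-votes. It is open whether strong sublinear regret is possible in that setting.

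## APPENDIX

## A Proofs of Results in Main Text

**Proof of Theorem 3.1:** Restrict type $\tau$ to the compact interval of qualities with $c_\tau(q)\le T+c_\tau(0)$, and forbid purchases at infinite prices. The excluded actions are worse than staying out. There are finitely many deterministic buying rules, so the maps from types to pure choices form a compact Hausdorff space.

For fixed entry decisions and buying rules, expected displays and purchases are polynomials in the qualities. The ex ante game is thus symmetric with continuous payoffs. By Theorem 1 of [2], a symmetric game with a compact Hausdorff strategy space and continuous payoffs has a symmetric mixed equilibrium. □

**Proof of Lemma 3.1:** Produce quality $q'$. After each negative true vote, independently with probability $(q-q')/(1-q')$, buy the vote and treat it as a positive true vote. The resulting votes are independent and positive with probability $q$. Apply the buying rule of $a$ to them.

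The joint law of everything seen by the mechanism and the other agents is the same as under $a$, so $A(a')=A(a)$. Each display causes an additional purchase with probability $q-q'$, independently of the past. This gives the formula for $B(a')$. □

The first step of this construction lets an author of quality $q'$ make her recorded votes independent with any rate $v\in[q',1]$, using $v-q'$ expected purchases per display. We call this the *steady action* $(q',v)$.

**Proof of Theorem 3.2:** Let $\bar q=\max\{0,\gamma-\mu/(2\lambda)\}$ and $C=c_\theta(\bar q)+r/\rho_\theta$. Choose $x_\mu\in(0,\gamma]$ such that $c(q)>2C/\mu$ whenever $q>\gamma-x_\mu$.

Consider an action of quality $q$ played by a type $\tau$, and suppose that $(1-\mu)A-\lambda B>0$. Let type $\theta$ imitate it at quality $q'=\min\{q,\bar q\}$. Since $\lambda(q-q')\le\mu/2$, Lemma 3.1, (1) and (2) give
$$\mu A/2\le A-\lambda B-\lambda(q-q')A\le c_\theta(q')+U_\theta\le C.$$
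The original action has nonnegative payoff, so $c(q)\le c_\tau(q)\le A\le2C/\mu$. Hence $\gamma-q\ge x_\mu$.

It follows that every action played in equilibrium satisfies
$$(\gamma-q)A\ge x_\mu\big((1-\mu)A-\lambda B\big),$$
since the inequality is trivial when its right side is nonpositive. Finally, using $\gamma\ge x_\mu$,
$$R=\langle(\gamma-q)A\rangle+\gamma(T-\langle A\rangle)\ge x_\mu\big((1-\mu)T-\lambda F\big).\qquad\square$$

**Proof of Corollary 3.1:** (i) By (3) and $P\le T$, we have $F\le(1-\gamma)T+R$. Apply Theorem 3.2 with $\mu=(1-\lambda(1-\gamma))/2$ to obtain $(1+\lambda x_\mu)R\ge\mu x_\mu T$.

(ii) Theorem 3.2 gives $\lambda F\ge(1-\mu)T-o(T)$ for every $\mu$, and (2) gives $\lambda F\le T$. Thus $F=T/\lambda-o(T)$ and $\langle A-\lambda B\rangle=o(T)$. An action played by type $\tau$ has $A\ge\lambda_\tau B$, so $A-\lambda B\ge(1-\lambda/\lambda_\tau)A\ge0$. Summing over contributors proves the claim about displays. □

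For the next two proofs, suppose the price is common and the pool is saturated. An action played by type $\tau$ has $A-\lambda B=c_\tau(q)\ge c(q)$. Applying (1) to the cheapest type at $q$ gives the reverse inequality. Applying Lemma 3.1 and (1) to the cheapest type at $q'$ then yields
$$c(q)=A-\lambda B,\qquad c(q')\ge c(q)-\lambda(q-q')A\quad\text{for all }q'\le q.\tag{4}$$

**Proof of Theorem 3.3:** Let $m(q)=1-\lambda(1-q)$, and suppose an action of quality $q>q_1$ is played. Then $m(q)>m(q_1)>0$. Only negative votes can be bought, so $B\le(1-q)A$, and (4) gives $A\le c(q)/m(q)$. Using (4) again,
$$c(q_1)\ge c(q)\Big(1-\frac{\lambda(q-q_1)}{m(q)}\Big)=c(q)\,\frac{m(q_1)}{m(q)}.$$
Thus $h_1(q)\ge h_1(q_1)$, which contradicts the choice of $q_1$ as the largest maximizer. □

**Proof of Theorem 3.4:** For a played action with $q>0$, letting $q'\uparrow q$ in (4) gives $c'(q)\le\lambda A$. Since $c'(q)=\alpha c(q)/(\gamma-q)$, we get
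$$(\gamma-q)A+\alpha B\ge\alpha A/\lambda.$$
This also holds for $q=0$, because $\gamma\ge\alpha/\lambda$. Sum over contributors and add the inequality $\gamma(T-\langle A\rangle)\ge(\alpha/\lambda)(T-\langle A\rangle)$. □

**Proof of Theorem 4.1:** Put $L=2\ln T$, $\ell=\lambda\lceil L^2\rceil$ and $M=n-\ell$. Implied constants in this proof depend only on $\lambda$.

The *script* says that the $j$th recorded vote on a contribution is positive exactly when $j\le M$ and $j\equiv1\pmod\lambda$. After $j$ scripted votes, a contribution has $p(j)=\lceil\min\{j,M\}/\lambda\rceil$ positive votes and index $I(j)=p(j)/j+\sqrt{L/j}$. The proposed strategy is to enter with quality $0$ and follow the script until some recorded vote departs from it, and then to buy every vote.

Call an integer $z\in[4L,n]$ a *checkpoint* if $\lambda$ divides $z$ or $z\ge M$. At a checkpoint, $p(z)=\min\{z,M\}/\lambda$. Hence $I(z)\le1$, and $I(z)<I(j)$ for all $j<z$. So while the script is followed, no contribution exceeds $z$ displays until all have had $z$. Taking $z=n$, each agent receives $n$ displays on the equilibrium path and spends $M$. Her payoff is $\ell-c(0)>0$, so she prefers to enter.

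Now let one agent use any action of quality $q$. Suppose she receives $D$ displays and $Q$ positive recorded votes. Her expected number of purchases is $E[Q-qD]$, so her payoff is $E[V]-c(q)$, where
$$V=D-\lambda Q+\lambda qD.$$
It suffices to show that $E[V]\le\ell$.

Let her first departure from the script occur at her $m$th display, with $m=\infty$ if there is none. A finite $m$ is at most $n$. For $2\le j\le n$, at least $j/3$ of the first $j$ scripted votes are negative, and each of these requires a negative true vote. Therefore
$$\Pr(m>j)\le e^{-qj/3}.\tag{5}$$

For finite $m$, let $z$ be the first checkpoint with $z\ge m$, so that $z-m\le4L+\lambda$. Put $\delta=\frac14\sqrt{L/z}$ and $u=D-1-z$. At her $m$th display, every rival has had at most $z$ displays and so has index at least $I(z)$. Afterwards the rivals record only positive votes. Adding $b$ positive votes to $j\ge1$ scripted ones gives an index of at least $(jI(j)+b)/(j+b)$, and an entirely positive record has index at least $1$. The rivals' indices thus remain at least $I(z)$.

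If $u\ge0$, her own index was at least $I(z)$ just before her last display. So $Q\ge f(z+u)$, where $f(x)=I(z)x-\sqrt{Lx}$. The function $f$ is convex, with $f(z)=p(z)$ and $f'(z)=p(z)/z+2\delta$. For large $n$ we have $1/\lambda-p(z)/z\le\ell/n\le\delta$, so $f'(z)\ge1/\lambda+\delta$. It follows that
$$D-\lambda Q\le(z-M)_++1-\lambda\delta u\qquad\text{if }u\ge0.\tag{6}$$
Let $\xi=\min\{1,qn\}$. There are three cases.

(a) *$m$ is finite and $q>\delta$.* This can occur only if $\xi=1$. Here $z>L/(16q^2)\ge100L$, so $m-1\ge L/(18q^2)$ for large $n$. By (5), this case has probability at most $T^{-1/(27q)}\le1/T$. Since $V\le(1+\lambda)T$, it contributes $O(\xi)$ to $E[V]$.

(b) *$m\le M$ and $q\le\delta$.* Then $z\le M$. If $u<0$, we have $D\le z$ and $\lambda Q\ge m-1$. If $u\ge0$, (6) gives $V\le1+\lambda q(z+1)$. Either way, $V\le O(L)+\lambda qm$.

(c) *$m=\infty$, or $M<m\le n$ and $q\le\delta$.* If $m=\infty$, then $V=\ell+\lambda qn$. Otherwise $z=m$ and the departing vote is positive, so $\lambda Q\ge M+\lambda$. For $u\le0$ this gives $D-\lambda Q\le\ell$. For $u\ge1$, (6) and the integrality of $D-\lambda Q$ give
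$$D-\lambda Q\le\ell-(\lambda\delta u-1)_+,$$
while $q\le\delta$ gives $\lambda qu\le q/\delta+(\lambda\delta u-1)_+$. In all these situations,
$$V\le\ell+\lambda q(n+1)+4q\sqrt n\le\ell+3\lambda qn.$$

Let $w=\Pr(m>M)$. By (5), $w\le e^{-qn/4}$, which implies $1-w\ge\xi/5$ and $wqn\le2\xi$. Also by (5),
$$E[qm\,\mathbf 1_{m\le M}]\le\min\{qn,\,2q+3\}\le4\xi.$$
Combining the cases,
$$E[V]\le w\ell+(1-w)O(L)+O(\xi)\le w\ell+(1-w)O(L)\le\ell$$
for large $n$. □

In the next two proofs we use the following consequence of Hoeffding's inequality and a union bound. Draw the $T$ recorded votes of a steady action with rate $v$ in advance. With probability at least $1-T^{-3}$, the index is at least $v$ after every number of displays. This event is independent of the randomness of the mechanism and the other agents.

**Proof of Lemma 4.1:** The claim is trivial for $s=0$, so let $s>0$. The proof has four steps.

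*(i) Many agents enter.* Both mechanisms give all $T$ displays to a sole contributor. Applying (1) and (2) to entry with quality $0$ and no purchases,
$$(1-N/K)^{K-1}\le\frac{c_\theta(0)}{T}+\frac1{\rho_\theta K}\to0.$$
Since $K\to\infty$, this forces $N\to\infty$. The number $k$ is binomial with mean $N$, so $g\to\infty$ in probability.

*(ii) A fixed deviation receives little attention.* Fix $0<v<v'<\min\{s,\gamma+1/\lambda\}$. Choose $q'<\gamma$ such that $\eta=1-\lambda(v'-q')_+>0$. Let $A'$ be the expected number of displays of the steady action $(q',\max\{v',q'\})$. Applying (1) to type $\theta$ gives $\eta A'\le c_\theta(q')+U_\theta$. By (2) and $N\le K$,
$$NA'\le CT,\qquad\text{where }C=\frac1\eta\Big(\frac{c_\theta(q')}{c(0)}+\frac1{\rho_\theta}\Big).$$

*(iii) Few periods have a low index.* Call a period *good* if it displays a contribution whose index just before the display is at least $v$. Let $Z$ be the number of other periods in equilibrium.

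For each contributor $i$ we will define a variable $Y_i\ge0$ that does not depend on her action or her votes, such that she receives at least $Y_i$ displays if her index always stays at least $v'$. Then $A'\ge\frac12E[Y_i\mid i\text{ enters}]$, and symmetry gives
$$E\Big[\sum_iY_i\Big]=N\,E[Y_i\mid i\text{ enters}]\le2CT.\tag{7}$$
We set $Y_i=0$ if $i$ is not selected.

For $\mathcal M_{\text{DESC}}(s)$, let $Y_i$ be the number of periods left when her turn starts if she is reached and her standard is at most $v'$, and $0$ otherwise. Nothing before her turn depends on her action, so $Y_i$ has the required properties. At least $(v'-v)g-1$ positions have standards in $[v,v']$, and any period that is not good comes after all of their turns. Hence $\sum_iY_i\ge((v'-v)g-1)_+Z$.

For $\mathcal M_{\text{UCB-MOD}}$ with private votes, each author's sequence of recorded votes can be drawn in advance, independently of the others. Let $d_j$ be the first number of displays after which the index of $j$ is below $v$, with $d_j=\infty$ if there is none. For selected $i$, put
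$$Y_i=\Big(T-\sum_{j\ne i}d_j\Big)_+,$$
where the sum is over selected contributions. If her index stays at least $v'$, no rival $j$ receives more than $d_j$ displays, so she receives at least $Y_i$. At the first period that is not good, all selected indices are below $v$, so each $j$ has had at least $d_j$ displays. Thus $Y_i\ge Z$ for each selected $i$, and $\sum_iY_i\ge gZ$.

For both mechanisms, (7) now gives, for every $b>0$,
$$E[Z]\le T\Pr\big((v'-v)g-1<b\big)+2CT/b.$$
By step (i), $E[Z]=o(T)$.

*(iv) Counting votes.* Let the last good display of contribution $j$ be its $m_j$th display, with $m_j=0$ if it has none. Then $T-Z\le\sum_jm_j\le T$. By the definition of the index, $j$ has at least $vm_j-1-\sqrt{2m_j\ln T}$ positive recorded votes. Summing over the selected contributions and using Cauchy–Schwarz,
$$P\ge v(T-E[Z])-G-\sqrt{2GT\ln T}=vT-o(T).$$
Now let $v$ increase to $\min\{s,\gamma+1/\lambda\}$. □

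**Proof of Lemma 4.2:** Under $\mathcal M_{\text{DESC}}(s)$, let $W$ be the number of periods left when the author's turn starts, with $W=0$ if it never does. Its law does not depend on her action, so $A(a)\le E[W]$. Every standard is at most $s$, so independent votes of rate $s$ yield at least $(1-T^{-3})E[W]\ge A(a)-T^{-2}$ expected displays.

Under $\mathcal M_{\text{UCB-MOD}}$ with private votes, we have $s=1$. Fix the selected set, the tie-breaking order and the rivals' vote sequences. The order of displays among the rivals then does not depend on the author's votes. Compare a run in which her votes are arbitrary with one in which they are all positive. If at some time she has had equally many displays in both runs, the rivals' indices agree, and hers is at least as large in the second run. So if she is displayed next in the first run, she is also displayed next in the second. Her count in the second run therefore never falls behind. □

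Lemma 4.2 has the following consequence. For every action $a$, every type $\tau$ with finite price, and every quality $q'\le s$,
$$A(a)\big(1-\lambda_\tau(s-q')\big)\le c_\tau(q')+U_\tau+T^{-2}.\tag{8}$$
This is trivial if the factor in parentheses is nonpositive. Otherwise the factor lies in $(0,1]$, and we apply (1) to the steady action $(q',s)$.

**Proof of Theorem 4.2:** (i) Lemma 4.1 gives $P\ge(\gamma+1/\lambda)T-o(T)$, and (2) gives $F\le T/\lambda$. Now apply (3).

(ii) Fix $q'<\gamma$. For an action played by a type with finite price, substitute $U_\tau=A-\lambda_\tau B-c_\tau(q)$ in (8) to obtain
$$B\le(s-q')A+\frac{c_\tau(q')+1}{\lambda}.$$
This also holds for types with infinite price, which have $B=0$. Summing gives $F\le(s-q')T+O(K)$. Since $K=o(T)$ and $q'<\gamma$ was arbitrary, $F\le(s-\gamma)T+o(T)$. Lemma 4.1 gives $P\ge sT-o(T)$, so $R=o(T)$ by (3). □

**Proof of Theorem 4.3:** Saturation implies $K\to\infty$ and $U_\tau=0$ for all $\tau$. Let $m(q)=1-\lambda(s-q)$, $H=h_s(q_s)>0$, and $\psi(q)=Hc(q)-m(q)$. The function $\psi$ is continuous and nonnegative, vanishes only at $q_s$, and tends to infinity at $\gamma$. It is therefore bounded away from zero outside each neighborhood of $q_s$.

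Apply (8) with $q'=q_s$ and the cheapest type at $q_s$. This gives $HA\le1+\epsilon$ for every action, where $\epsilon=T^{-2}/c(q_s)$. By (4), every played action has $c(q)=A-\lambda B\le A$. Hence
$$0\le\langle A\psi(q)\rangle\le(1+\epsilon)\langle c(q)\rangle-\langle A\,m(q)\rangle\le\epsilon T+\lambda\big(s\langle A\rangle-P\big)\le\epsilon T+\lambda(sT-P).$$
Together with Lemma 4.1, this shows that $P=sT+o(T)$ and $\langle A\psi(q)\rangle=o(T)$. The latter implies $\langle A|q-q_s|\rangle=o(T)$.

By step (i) of the proof of Lemma 4.1, $\langle A\rangle=T\Pr(k\ge1)=T-o(T)$. Thus $\langle qA\rangle=q_sT+o(T)$, and (3) gives both formulas. □

**Proof of Corollary 4.2:** For $\gamma-\alpha/\lambda\le s\le\min\{1,\gamma+1/\lambda\}$, put $d=\gamma+1/\lambda-s$. Then $0\le d\le(\alpha+1)/\lambda$. With $x=\gamma-q$, the function $h_s$ is proportional to $(d-x)x^\alpha$. If $d>0$, it has a unique maximizer, which satisfies
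$$\gamma-q_s=\frac{\alpha d}{\alpha+1}\le\gamma,\qquad s-q_s=\frac1\lambda-\frac d{\alpha+1}\ge0.$$
Theorem 3.4 gives the lower bound by the second term of $(*)$. When the third term is positive, it equals $\gamma-q_1$, and Theorem 3.3 applies.

For the upper bound, take
$$s=\min\{1,\ \gamma+1/\lambda,\ \gamma-\alpha/\lambda+(\alpha+1)\phi\}.$$
Then $\alpha d/(\alpha+1)$ equals $(*)$, and $1/\lambda-d/(\alpha+1)\le\phi$. If $d>0$, apply Theorem 4.3. If $d=0$, apply Theorem 4.2(i) and (2). □

**Proof of Theorem 4.4:** Inequalities (1) and (2) and the identity $R=\gamma T-\langle qA\rangle$ are unchanged. To imitate an action of quality $q$ at quality $q'\le q$, buy whenever that action would buy, and otherwise buy with probability $(q-q')/(1-q')$. This preserves the law of the recorded votes and adds at most $(q-q')A/(1-\gamma)$ expected purchases.

The proof of Theorem 3.2 therefore applies with $\bar q=\max\{0,\gamma-\mu(1-\gamma)/(2\lambda)\}$, and Corollary 3.1(ii) follows as before. If $\lambda<1$, take $\mu=(1-\lambda)/2$ and use $F\le T$ to obtain $R\ge\mu x_\mu T$.

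Now let $\lambda>1$. An independent recorded rate $v'\ge q'$ costs $\lambda(v'-q')/(1-q')$ per display. The proof of Lemma 4.1 thus applies to every $v'<\gamma+(1-\gamma)/\lambda$, with $\eta=1-\lambda(v'-q')_+/(1-q')$. It gives
$$P\ge T/\lambda+(1-1/\lambda)\gamma T-o(T).$$
Every played action has $B\le A/\lambda$, so
$$P=\langle qA+(1-q)B\rangle\le T/\lambda+(1-1/\lambda)(\gamma T-R).$$
Comparing the two bounds gives $R=o(T)$. □
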